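# The Travel Speed of Treasure Search Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treasure Search Optimization (TSO), proposed by Sharma, couples $N$ jump-diffusing explorers to a teleporting hunter. We ask how long the search takes when the treasure is far away. For a class of rugged objectives with superlinear growth, we prove that a distant swarm follows the steepest-descent curve of the large-scale landscape at a constant speed $v_N$. This speed does not depend on the objective, the weight parameter or the dimension, and it determines the leading order of the time to reach the global minimizer. We then find its asymptotics for large $N$. If the hunter has a fixed share $\kappa>0$ in the explorers' jump target, $v_N$ is of order $\sqrt{\log N}$, with an explicit constant under variance matching. If this share is zero or small enough, then
$$v_N\sim C(\log N)^{-1/4}\exp\sqrt{2\log(1/\cos\phi)\log N},$$
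where $\phi$ is the jump angle and $C$ is explicit. We also compute the speed in an intermediate regime. The proofs treat the finite system directly, by comparison with conditionally independent explorers that follow a prescribed guide.

***AMS subject classifications.*** 90C26, 60K35, 60J76, 65C35

## 1 Introduction

Interacting particle methods for optimization move a cloud of agents toward a weighted average that favours low objective values. When the cloud starts far from the minimizer, it must first cross the landscape. Mean-field models describe this stage poorly. Their weighted average can lie far out in the tail of the particle law, whereas the weighted average of a finite swarm lies in its convex hull.

**Consensus methods with persistent noise.** Consensus-based optimization (CBO) was introduced in [PTTM17] and analyzed in [CCTT18, FKR24]. For additive noise, [FHKM26] proves exponential convergence of the mean-field law, and [BDP25] obtains long-time error bounds for a finite swarm with a clipped consensus point. Both pass to particles by mean-field approximation, and neither identifies the time a fixed swarm needs to cover a long distance. A relation between CBO and gradient descent is developed in [RKGF23].

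**The question.** TSO [Sha26] adds two mechanisms to additive CBO. A hunter teleports to the weighted average, and each explorer occasionally jumps part of the way toward a mixture of that average and the hunter. The analysis in [Sha26] concerns the mean-field system and its steady state. Several of its experiments, however, start far from the minimizer, and there TSO does particularly well. This leads us to ask: *how fast does a finite TSO swarm travel, and does the hunter speed it up or hold it back?*

**Speeds of particle fronts.** On a linear objective, an evolution strategy that keeps the best of $N$ Gaussian samples advances by about $\sqrt{2\log N}$ standard deviations per step [Bey01]. Front speeds have also been studied for branching with selection [BD97, BG10], last-passage dynamics [CQR13] and attraction to the center of mass [BRT14]. Simultaneous resetting of all particles to the rightmost one is studied in [LYL26]. In TSO the jumps are asynchronous and only partial, and this produces a different growth law.

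**Contributions.**

- (i) For every $N\ge2$ and $\alpha>0$, we identify the large-scale path of the hunter and the leading order of its hitting time of a neighbourhood of the minimizer (Theorem 3.1).
- (ii) We bound the speed from above and below in terms of a single explorer (Propositions 4.2 and 4.3).
- (iii) We derive sharp asymptotics of the speed in three regimes (Theorem 5.1). A fixed share of the hunter in the jump target limits the speed to order $\sqrt{\log N}$, as for additive CBO. Without that share, the speed exceeds every power of $\log N$.

**Organization.** Section 2 recalls the dynamics and defines the speed. Section 3 treats the travel time. Section 4 proves the comparison bounds, which Section 5 evaluates for large swarms.

**Notation.** We write $x_N\sim y_N$ if $x_N/y_N\to1$, and $x^\pm=\max(\pm x,0)$. A *ring* is a jump time of one of the Poisson clocks. Constants $C$ may change from line to line. They may depend on $N$ in Sections 2 and 3, and are independent of $N$ and $\kappa$ in Sections 4 and 5.

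## 2 Treasure Search Optimization on a slope

Let $X^1,\dots,X^N\in\mathbb R^d$ be the explorers and $Y\in\mathbb R^d$ the hunter. For a locally Lipschitz objective $f$ and $\alpha>0$, put
$$m_t=\sum_i\pi^i_tX^i_t,\qquad \pi^i_t=\frac{e^{-\alpha f(X^i_t)}}{\sum_je^{-\alpha f(X^j_t)}}.$$
The system of [Sha26, Section 2] evolves between rings by
$$dX^i_t=\big[\eta_1(m_t-X^i_t)+\eta_2(Y_t-X^i_t)\big]dt+\sigma\,dW^i_t,\qquad dY_t=\beta(m_t-Y_t)\,dt.\tag{2.1}$$
Each explorer has a clock of rate $\lambda_J$. When it rings,
$$X^i\leftarrow cX^i+(1-c)\big[(1-\kappa)m+\kappa Y\big]+s_J\zeta,\tag{2.2}$$
where $\zeta$ is a fresh standard Gaussian vector. The hunter has a clock $N^Y$ of rate $\lambda_Y$. When it rings, $Y\leftarrow m$ if $f(m)<f(Y)$. Updates use left limits, and all noises are independent. Throughout,
$$c=\cos\phi,\quad s_J=\sigma_J\sin\phi,\quad \kappa=\frac{\kappa_2}{\kappa_1+\kappa_2},\quad a=\eta_1+\eta_2,\quad b=\beta+\eta_2,\quad L=\log\frac1c.$$
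We assume $\eta_1,\beta,\sigma,\sigma_J,\lambda_J,\lambda_Y>0$, $\eta_2\ge0$, $\phi\in(0,\pi/2)$ and $\kappa\in[0,1)$. The drift is locally Lipschitz with linear growth, so solving from ring to ring gives a unique solution. We write $Z_t=(X^1_t,\dots,X^N_t,Y_t)$ and let $D_t$ be the diameter of these $N+1$ points.

Subsection 2.1 shows that the swarm stays together. Subsection 2.2 introduces the dynamics on an infinitely steep slope.

### 2.1 Cohesion of the swarm

**Lemma 2.1.** *There are i.i.d. variables $\xi_k$ with all moments, each determined by the noise on $(k,k+1]$, with the following property. Allow arbitrary probability weights $\pi_t$ and arbitrary decisions to accept or reject teleports. Then, for $t\in[k,k+1]$, every agent lies within $\xi_k$ of the convex hull of $Z_k$, and*
$$D_t\le e^{-\omega(t-k)}D_k+2\xi_k,\qquad\omega=\min(\eta_1,\beta).$$
*In particular, $\|D_t\|_{L^q}\le e^{-\omega t}D_0+C_q$ for deterministic $Z_0$ and $1\le q<\infty$.*

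*Proof.* Fix a realization and freeze its weights and decisions. The equations become linear, so $Z_t$ is $Q_{k,t}Z_k$ plus a noise term. The drift matrix is a Markov generator with bounded entries, and the matrices applied at rings are stochastic. Hence $Q_{k,t}$ is stochastic.

Extend $\pi_t$ by a zero entry for the hunter. The drift matrix is $\omega(\mathbf 1\pi_t^\top-\mathrm{Id})$ plus another Markov generator. The term $\omega\mathbf 1\pi_t^\top$ moves all agents equally, and stochastic matrices do not increase diameters. Thus $Q_{k,t}$ multiplies diameters by at most $e^{-\omega(t-k)}$.

To bound the noise term, subtract $\sigma(W^i_t-W^i_k)$ from each explorer and apply variation of constants. If $J_k$ is the number of rings in $(k,k+1]$, each agent's noise term is bounded by
$$\xi_k=C(1+J_k)\max_i\sup_{k\le t\le k+1}|W^i_t-W^i_k|+s_J\sum|\zeta|,$$
where the sum runs over the explorer rings in that interval. ∎

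### 2.2 The slope system and its speed

For a unit vector $\nu$, the *slope system in direction $\nu$* is (2.1)–(2.2) with two changes. The point $m_t$ is the explorer maximizing $\nu\cdot X^i_t$, with ties broken by index, and a teleport is accepted if $\nu\cdot m>\nu\cdot Y$. The projections on $\nu$ form the *scalar slope system*, in which
$$m_t=\max_iX^i_t,\qquad Y\leftarrow\max(Y,m)\ \text{ at hunter rings}.\tag{2.3}$$
Its coefficients are globally Lipschitz. Once it is solved, the components orthogonal to $\nu$ satisfy a linear equation.

Let $K$ be nondecreasing and càdlàg with $K_0=0$. A path $\bar Z$ is a *supersolution with defect $K$* if it solves the scalar system, with the same noise, up to an additional finite-variation term $d\varrho^j\ge-dK$ in each coordinate $j$. For a *subsolution* we require $d\varrho^j\le dK$. The next lemma is a form of the principle of Crandall and Tartar [CT80] for order-preserving maps that commute with translations.

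**Lemma 2.2.** *Let $Z$ solve the scalar slope system. If $\bar Z$ is a supersolution with defect $K$ and $Z_0\le\bar Z_0$, then $Z_t\le\bar Z_t+K_t\mathbf 1$ coordinatewise. For a subsolution with $Z_0\ge\bar Z_0$, we have $Z_t\ge\bar Z_t-K_t\mathbf 1$. In particular, the flow is monotone and nonexpansive in the maximum norm.*

*Proof.* By translation invariance, $\bar Z+K\mathbf 1$ is a supersolution with defect zero. Let $\Delta=Z-\bar Z-K\mathbf 1$. The drift of coordinate $j$ has the form $c_j(\Theta_j(z)-z^j)$, where $c_j\in\{a,\beta\}$ and $\Theta_j(z)-\Theta_j(z')\le\max(z-z')$. If $(s,t]$ contains no ring, then
$$\Delta^j_t\le e^{-c_j(t-s)}\Delta^j_s+\int_s^tc_je^{-c_j(t-r)}(\max\Delta_r)^+dr.$$
By Gronwall's inequality, $\Delta\le0$ persists between rings. It persists at rings because the updates are monotone. The subsolution case is symmetric. ∎

The existence of a speed now follows from subadditivity, as in [BG10].

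**Proposition 2.3.** *For $N\ge2$ there is $v_N\in(0,\infty)$ such that, in the scalar slope system with any integrable initial state, $Y_k/k\to v_N$ in $L^1$ along the integers.*

*Proof.* Let $H_{j,k}$ be the largest coordinate at time $k$ of the solution started from $0$ at time $j$. Lemma 2.2 gives $H_{0,k}\le H_{0,j}+H_{j,k}$, and Lemma 2.1 gives $\mathbb E|H_{0,k}|\le Ck$. By Kingman's subadditive ergodic theorem, $H_{0,k}/k$ converges in $L^1$ to a constant $v_N$. The diameter bound transfers the limit to $Y_k/k$, and nonexpansiveness extends it to other initial states.

For positivity, start from $0$ and let $\bar X$ be the arithmetic mean of the explorers. Put $\hat\eta_1=\eta_1+\lambda_J(1-c)(1-\kappa)$ and $\hat\eta_2=\eta_2+\lambda_J(1-c)\kappa$. Then
$$\tfrac d{dt}\mathbb E\bar X=\hat\eta_1\mathbb E(m-\bar X)+\hat\eta_2\mathbb E(Y-\bar X),\qquad\tfrac d{dt}\mathbb EY\ge\beta\,\mathbb E(m-Y).$$
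With $U=X^1-X^2$, it follows that
$$\tfrac d{dt}\mathbb E[\beta\bar X+\hat\eta_2Y]\ge\beta(\hat\eta_1+\hat\eta_2)\mathbb E(m-\bar X)\ge\beta\eta_1\mathbb E|U|/N.$$
Itô's formula gives $\frac d{dt}\mathbb EU^2\ge2\sigma^2-2(a+\lambda_J)\mathbb EU^2$, and $\mathbb EU^4$ is bounded by Lemma 2.1. Hölder's inequality then bounds $\mathbb E|U_t|$ away from zero for $t\ge1$. Hence $v_N>0$. ∎

**Remark 2.1.** Sections 2 and 3 also apply when $\lambda_J=0$. If in addition $\eta_2=0$, the explorers perform additive CBO. Their differences are then those of independent Ornstein–Uhlenbeck processes with stationary variance $\sigma_\star^2=\sigma^2/(2\eta_1)$. The equation for $\mathbb E\bar X$ gives the benchmark
$$v_N^{\rm CBO}=\eta_1\sigma_\star\,\mathbb E\max_{i\le N}\zeta_i\sim\eta_1\sigma_\star\sqrt{2\log N}.$$

## 3 Travel time to a distant treasure

We consider objectives that are smooth on large scales but may have many local minima.

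**Assumption 1.** The function $f$ is locally Lipschitz. There are $p>1$ and a positively $p$-homogeneous function $F$, positive and $C^2$ on $\mathbb R^d\setminus\{0\}$, such that the oscillation of $f-F$ on the unit ball around $x$ is $o(|x|^{p-1})$ as $|x|\to\infty$.

Examples are the Rastrigin function and any bounded, locally Lipschitz misfit plus a positive definite quadratic penalty. Such an $f$ is coercive, and we fix a global minimizer $x_{\min}$.

Put $\nu(x)=-\nabla F(x)/|\nabla F(x)|$ and $H=F^{1/p}$. By homogeneity and Euler's identity, $0<c_H\le|\nabla H|\le C_H$ and $|\nabla^2H(x)|\le C/|x|$. Let $\gamma_x$ solve $\gamma'=\nu(\gamma)$ with $\gamma(0)=x$. Along this curve $H$ decreases at rate at least $c_H$. The curve therefore reaches the origin after a finite length $\Lambda(x)$.

**Theorem 3.1 (Path and travel time).** *Let Assumption 1 hold, and fix $N\ge2$, $\alpha>0$, $x\ne0$ and $\varepsilon>0$. Start TSO from deterministic states with $Y_0=Rx$ and $D_0$ bounded uniformly in $R$. Let $\tau=\inf\{t:|Y_t-x_{\min}|\le\varepsilon\}$. Then, in probability as $R\to\infty$,*
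$$\sup_{t\le t_1}\Big|\frac{Y_{Rt}}R-\gamma_x(v_Nt)\Big|\to0\quad\text{for every }t_1<\frac{\Lambda(x)}{v_N},\qquad\text{and}\qquad\frac\tau R\to\frac{\Lambda(x)}{v_N}.$$

The proof uses the standard fluid-limit and drift methods for Markov chains [MT09]. The input specific to TSO is the following estimate.

**Lemma 3.2.** *There are numbers $\delta_T\to0$ and radii $R_T$ such that, for all integers $T\ge1$ and all deterministic initial states with $|Y_0|\ge R_T$,*
$$\mathbb E|Y_T-Y_0-v_NT\nu(Y_0)|\le2D_0+T\delta_T.\tag{3.1}$$

*Proof.* First consider the slope system in direction $\nu$. By Lemma 2.2 and Proposition 2.3, the error along $\nu$ has expectation at most $D_0+o(T)$.

Condition on the clocks and on the noise along $\nu$. This fixes the stochastic matrices $Q$. The orthogonal displacement of $Y$ is then a vector of length at most $D_0$ plus a centered Gaussian vector. Each coordinate of the latter has variance at most $\sigma^2T+s_J^2\sum_{k<T}J_k$. So the slope system satisfies (3.1) with right-hand side $2D_0+T\delta_T-1$, for a suitable sequence $\delta_T\to0$.

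Now fix $T$ and suppose that (3.1) fails for TSO along initial states with $Y_0=y_j$, $|y_j|\to\infty$. By Lemma 2.1 the left side is at most $D_0+CT$, so these states have bounded diameters. Translate them by $-y_j$. Along a subsequence they converge, and $\nu(y_j)\to\nu$. The translated systems are TSO with
$$f_j(x)=\frac{f(y_j+x)-f(y_j)}{|\nabla F(y_j)|},\qquad\alpha_j=\alpha|\nabla F(y_j)|\to\infty.$$
Assumption 1 gives $f_j(x)\to-\nu\cdot x$ locally uniformly.

Drive these systems and the slope system by the same noise. By Lemma 2.1, up to time $T$ they all stay in one ball with integrable random radius. Let $\epsilon_j\to0$ be the supremum of $|f_j(x)+\nu\cdot x|$ on that ball. Gibbs weights satisfy $\sum_i\pi^if_j(X^i)\le\min_if_j(X^i)+\alpha_j^{-1}\log N$. Therefore
$$\big|\nu\cdot m-\max_i\nu\cdot X^i\big|\le2\epsilon_j+\alpha_j^{-1}\log N.$$
After a hunter ring, $\nu\cdot Y$ is within $2\epsilon_j$ of $\max(\nu\cdot Y_-,\nu\cdot m)$. Gronwall's inequality, applied between the finitely many rings, shows that the projections on $\nu$ converge uniformly on $[0,T]$ to the scalar slope system.

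In that system, $X^i-X^k$ for $i\ne k$ and $X^i-Y$ have quadratic variation rates $2\sigma^2$ and $\sigma^2$ between rings. By the occupation times formula they vanish only on a Lebesgue-null set of times. By the compensation formula, almost surely none of them vanishes just before a ring. Hence the weights converge at almost every time and at every ring, and the teleport decisions eventually agree.

A second application of Gronwall's inequality gives almost sure convergence of the full vectors at time $T$. Dominated convergence now contradicts the failure of (3.1). ∎

*Proof of Theorem 3.1.* Fix $t_1<\Lambda(x)/v_N$ and let $2r=\min_{t\le t_1}|\gamma_x(v_Nt)|>0$. For an integer $T$, put
$$\Delta_k=Y_{(k+1)T}-Y_{kT}-v_NT\nu(Y_{kT}),\qquad\mathcal E=\frac1R\sum_{k\le Rt_1/T}|\Delta_k|\mathbf 1_{\{|Y_{kT}|\ge rR\}}.$$
Lemmas 2.1 and 3.2 give $\limsup_{R\to\infty}\mathbb E\mathcal E\le t_1(C/T+\delta_T)$.

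The field $\nu$ is Lipschitz on $\{|y|\ge r\}$. For $kT\le Rt_1$, up to and including the first $k$ with $|Y_{kT}|<rR$, the discrete Gronwall inequality yields
$$|Y_{kT}/R-\gamma_x(v_NkT/R)|\le C(\mathcal E+T/R),$$
with $C$ independent of $T$ and $R$. If the right side is less than $r$, no such $k$ occurs. The displacements within blocks have bounded second moments by Lemma 2.1, so the largest of them is $o(R)$ in probability. Letting $R\to\infty$ and then $T\to\infty$ proves the first assertion. It also shows that $\mathbb P(\tau>Rt_1)\to1$.

For the upper bound on $\tau$, let $\mathcal V=H(Y)+(4C_H+2)D$. We claim that, from every initial state,
$$\mathbb E\tau\le C(1+\mathcal V_0).\tag{3.2}$$
For large $T$ we have $\mathbb ED_T\le D_0/2+C$. If $|Y_0|$ is large depending on $T$, then Taylor's formula and (3.1) give
$$\mathbb E\mathcal V_T-\mathcal V_0\le-\tfrac12c_Hv_NT+C_HT\delta_T+C.$$
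Fix $T$ so that this is at most $-1$. For all states, Lemma 2.1 gives $\mathbb E\mathcal V_T-\mathcal V_0\le CT-D_0$. Thus there is a compact set $\mathcal K$ of states with
$$\mathbb E\mathcal V_T-\mathcal V_0\le-1+C\mathbf 1_{\mathcal K}(Z_0).\tag{3.3}$$

Take a ball containing the unit neighbourhoods of $x_{\min}$ and of all agents of states in $\mathcal K$. Consider the event that no clock rings before time $T'$, the explorers stay in this ball, and they stay within $\varepsilon/2$ of $x_{\min}$ on $[1,T']$. For large $T'$, the hunter's equation forces $\tau\le T'$ on this event. For driftless Brownian explorers, its probability is bounded below uniformly on $\mathcal K$. The true drift is bounded until an explorer leaves the ball. Girsanov's theorem and the Cauchy–Schwarz inequality therefore give $\mathbb P(\tau\le T')\ge p_0>0$ on $\mathcal K$.

By the Markov property, the expected number of $k$ with $kT<\tau$ and $Z_{kT}\in\mathcal K$ is at most $(T'/T+1)/p_0$. Summing (3.3) over the blocks that start before $\tau$ proves (3.2).

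Finally, $\mathcal V_{Rt_1}/R\to H(\gamma_x(v_Nt_1))$ in probability, and this limit tends to zero as $t_1\uparrow\Lambda(x)/v_N$. Applying (3.2) at time $Rt_1$, together with Markov's inequality, completes the proof. ∎

## 4 Guided swarms and bounds on the speed

From now on we work with the scalar slope system. We replace its leader by a prescribed guide, which makes the explorers independent given the hunter's clock. A guide that is rarely overtaken bounds $v_N$ from above. A guide that is almost always matched by some explorer bounds it from below. Subsection 4.1 studies one explorer, and Subsection 4.2 proves the two bounds.

### 4.1 The stationary lag

For $w>0$ and $u\ge0$, define the *lag process* by
$$d\ell=(w-a\ell)\,dt-\sigma\,dW,\qquad\ell\leftarrow c\ell+(1-c)u-s_J\zeta\ \text{ at rate }\lambda_J.\tag{4.1}$$
We obtain its stationary version by variation of constants, as in [Sha26, Section 2.2]. Extend the explorer's noise to negative times. At time $t$, let $\Phi(r)=e^{-ar}c^{J(r)}$, where $J(r)$ counts the explorer's rings in $(t-r,t]$. Put
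$$I=\int_0^\infty\Phi(r)\,dr,\qquad I_2=\int_0^\infty\Phi(r)^2dr\le I.$$
The $j$-th most recent ring, at time $t-r_j$, enters with weight $\Phi_j=e^{-ar_j}c^{j-1}$. Since $\Phi$ and $\Phi^2$ decrease from $1$ to $0$,
$$aI+(1-c)\sum_j\Phi_j=1,\qquad2aI_2+(1-c^2)\sum_j\Phi_j^2=1.$$
The stationary lag is therefore
$$\ell=wI+u(1-aI)-G.\tag{4.2}$$
Given the ring times, $G$ is centered Gaussian with variance $V=\sigma^2I_2+\sigma_J^2(1-2aI_2)$. Let $\sigma_-$ and $\sigma_+$ be the smaller and the larger of $\sigma_J$ and $\sigma/\sqrt{2a}$. Then
$$\sigma_-^2\le V\le\sigma_+^2,\qquad\sigma_J^2(1-2aI)\le V\le\sigma_J^2+\sigma^2I.\tag{4.3}$$
The variance-matching condition of [Sha26] is $\sigma_-=\sigma_+$.

The variable $I$ is the exponential functional of a Poisson process with drift. Log-normal behaviour of this kind is classical, see [dB48, BBY04]. We include a short proof of the form we need.

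**Lemma 4.1.** *Let $\psi(q)=\mathbb Ee^{-qI}$. As $q\to\infty$,*
$$\log\psi(q)=-\frac1{2L}\log^2\frac q{\lambda_J\sqrt c}+O(1).\tag{4.4}$$
*For each $\delta\in(0,1)$ and all large $q$, with $k=L^{-1}\log q$,*
$$\mathbb P\big(qI\le(1+\delta)k\big)\ge\tfrac12e^{(1-\delta)k}\psi(q).\tag{4.5}$$

*Proof.* As a function of time, $I$ is a bounded stationary process with $I'=1-aI$ and with $I\leftarrow cI$ at rings. Applying its generator to $e^{-qI}$ gives
$$(q+\lambda_J)\psi(q)=\lambda_J\psi(cq)+a\,\mathbb E[qIe^{-qI}].$$
For $x\ge0$ we have $x\le\sqrt q+x^2/\sqrt q$ and $x^2e^{-x}\le Ce^{-cx}$. So the last expectation lies between $0$ and $\sqrt q\,\psi(q)+Cq^{-1/2}\psi(cq)$. Hence
$$\log\psi(q)-\log\psi(cq)=-\log(q/\lambda_J)+O(q^{-1/2}).$$
The main term of (4.4) satisfies this recursion with no error. Summing along $q,cq,c^2q,\dots$ down to a fixed compact interval proves (4.4).

Under the tilted law $e^{-qI}d\mathbb P/\psi(q)$, for fixed $t>-1$, the expectation of $e^{-tqI}$ is
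$$\psi((1+t)q)/\psi(q)=\exp\big(-k\log(1+t)+O(1)\big).$$
Markov's inequality with small $t$ of either sign shows that $|qI-k|\le\delta k$ has tilted probability tending to one. Undoing the tilt gives (4.5). ∎

### 4.2 Comparison with a guide

A *profile* is a bounded, right-continuous, piecewise $C^1$ function $h:[0,\infty)\to[0,\infty)$. Let $A_t$ be the time since the last hunter ring, or since time $0$ if there has been none, and put $h_t=h(A_t)$. Define a guided hunter $\hat Y$ and the *guide* $\hat m$ by
$$\hat Y_0=0,\qquad d\hat Y_t=\beta h_t\,dt+h_{t-}\,dN^Y_t,\qquad\hat m_t=\hat Y_t+h_t.$$
Then $\hat Y$ obeys the hunter's rules with $\hat m$ in place of $m$. At a hunter ring, $\hat m$ jumps by $h(0)$. Moreover,
$$\frac{\mathbb E\hat Y_t}t\to S[h]:=(\beta+\lambda_Y)\int_0^\infty\lambda_Ye^{-\lambda_Yr}h(r)\,dr.$$

Suppose that an explorer $\hat X$ follows (2.1)–(2.2) with $(\hat m,\hat Y)$ in place of $(m,Y)$. Its lag $\hat\ell=\hat m-\hat X$ jumps together with $\hat m$, and otherwise satisfies
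$$d\hat\ell=\big[(h'+bh)(A_t)-a\hat\ell\,\big]dt-\sigma\,dW,\qquad\hat\ell\leftarrow c\hat\ell+(1-c)\kappa h_t-s_J\zeta.\tag{4.6}$$

For the profile with $h(0)=h_0$ and $h'=(w-bh)^+$, integration shows that $S[h]$ equals
$$S(w,h_0):=(\beta+\lambda_Y)\max\Big\{h_0,\frac{w+\lambda_Yh_0}{b+\lambda_Y}\Big\}.\tag{4.7}$$

**Proposition 4.2 (Upper bound).** *Let $w,\theta>0$, $h_0\ge0$ and $u=\kappa h_0$. Then $v_N\le S(w,h_0)+N\mathcal R/\theta$, where, with $\ell$ as in (4.2),*
$$\mathcal R=ae^{-\theta w/a}+\tfrac12\sigma^2\theta^2\,\mathbb Ee^{-\theta\ell}+\lambda_Je^{-(1-c)\theta u+s_J^2\theta^2/2}\,\mathbb Ee^{-c\theta\ell}.$$

*Proof.* Use the profile of (4.7), for which $h'+bh\ge w$ and $\kappa h\ge u$. Let $\ell^i$ be the stationary lag built from the noise of explorer $i$.

Let $\bar\ell^i$ solve (4.1) with Skorokhod reflection at zero, starting from $(\ell^i_0)^+$. At a ring, a proposed value $x$ is replaced by $x^+$. Let $K^i$ be the total upward push, including the amounts $x^-$. The difference $\bar\ell^i-\ell^i$ solves a linear equation with nonnegative input, so $\bar\ell^i\ge\ell^i$.

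Put $\bar X^i=\hat m-\bar\ell^i$, so that $\max_i\bar X^i\le\hat m$. Between rings, $h'+bh\ge w$ gives
$$d\bar X^i\ge\big[\eta_1(\hat m-\bar X^i)+\eta_2(\hat Y-\bar X^i)\big]dt+\sigma\,dW^i-dK^i.$$
At its own rings, $\bar X^i$ becomes $c\bar X^i+(1-c)(\hat m-u)+s_J\zeta-\Delta K^i$, and $\hat m-u\ge(1-\kappa)\hat m+\kappa\hat Y$. At hunter rings, each $\bar X^i$ moves up by $h_0$, and $\hat Y$ becomes $\hat m_-\ge\max(\hat Y_-,\max_i\bar X^i_-)$. Thus $(\bar X,\hat Y)$ is a supersolution with defect $\sum_iK^i$. Lemma 2.2 gives
$$v_N\le S(w,h_0)+N\limsup_{t\to\infty}\mathbb EK^1_t/t.$$

Apply Itô's formula to the bounded process $e^{-\theta\bar\ell}$, dropping the index. The continuous part of $K$ grows only when $\bar\ell=0$. At rings we use $e^{-\theta x^+}+\theta x^-\le e^{-\theta x}$. This yields
$$\theta\,\mathbb EK_t\le1+\int_0^t\mathbb E\Big[\big(\theta(a\bar\ell_r-w)+\tfrac12\sigma^2\theta^2\big)e^{-\theta\bar\ell_r}+\lambda_Je^{-(1-c)\theta u+s_J^2\theta^2/2}e^{-c\theta\bar\ell_r}\Big]dr.$$
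Since $xe^{-x}\le1$, we have $\theta(a\bar\ell-w)e^{-\theta\bar\ell}\le ae^{-\theta w/a}$. Together with $\bar\ell\ge\ell$, this bounds the integrand by $\mathcal R$. ∎

We will use two consequences of (4.2) and (4.3), both obtained by integrating out $G$. If $w=au$, then
$$\mathcal R\le C(1+\theta^2)e^{-\theta u+\theta^2\sigma_+^2/2}.\tag{4.8}$$
If $w':=w-au-\sigma^2\theta/2>0$, then
$$\mathcal R\le ae^{-\theta w/a}+C(1+\theta^2)e^{-\theta u+\theta^2\sigma_J^2/2}\,\psi(c\theta w').\tag{4.9}$$

**Proposition 4.3 (Lower bound).** *Let $h$ be a profile with $h(0)=0$ and no upward jumps. Suppose that $h'+bh\le w\le N$ and $\kappa h\le u\le N$. Start the lag (4.6) from the stationary value (4.2). If $\mathbb P(\hat\ell_t\le0\mid N^Y)\ge P_N$ almost surely for each $t\ge1$, then*
$$v_N\ge S[h]-CN^2e^{-(N-1)P_N}.$$
*The choice $P_N=\mathbb P(\ell\le0)$ is always admissible.*

*Proof.* The guide has no upward jumps, so comparing (4.6) with (4.1) gives $\hat\ell\le\ell$. This proves the last assertion, and also $\mathbb E\hat\ell_t^+\le CN$.

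Let all $N$ explorers follow the guide. Put $E_t=\min_i(\hat\ell^i_t)^+$, so that $\hat m_t\le\max_i\hat X^i_t+E_t$. Using $\hat m$ instead of $\max_i\hat X^i$ raises each drift by at most $(\eta_1+\beta)E_t$, and each update by at most $E_{t-}$. Hence $(\hat X,\hat Y)$ is a subsolution with defect
$$K_t=(\eta_1+\beta)\int_0^tE_r\,dr+\sum_{\text{rings }r\le t}E_{r-}.$$
The compensation formula gives $\mathbb EK_t\le CN\int_0^t\mathbb EE_r\,dr$. Given $N^Y$, the lags are i.i.d. Also, $E_t$ vanishes unless all of them are positive. Thus $\mathbb EE_t\le(1-P_N)^{N-1}\mathbb E\hat\ell_t^+$ for $t\ge1$. Apply Lemma 2.2, divide by $t$ and let $t\to\infty$. ∎

In particular, $v_N\ge S[h]-o(1)$ whenever $NP_N/\log N\to\infty$.

## 5 Sharp asymptotics for large swarms

We let $\kappa=\kappa_N$ depend on $N$ and keep all other parameters fixed. Define
$$C_\kappa=(\beta+\lambda_Y)\max\Big\{\frac1\kappa,\ \frac{\eta_1+\eta_2+\lambda_Y/\kappa}{\beta+\eta_2+\lambda_Y}\Big\},\qquad w_N=\lambda_J\sigma_J\sqrt{e\cos\phi}\,\Big(\frac L{2\log N}\Big)^{1/4}e^{\sqrt{2L\log N}}.$$

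**Theorem 5.1 (Speed of a large swarm).** *As $N\to\infty$, the following hold.*

*(i) If $\kappa>0$ is fixed, then*
$$C_\kappa\sigma_-\le\liminf\frac{v_N}{\sqrt{2\log N}}\le\limsup\frac{v_N}{\sqrt{2\log N}}\le C_\kappa\sigma_+.$$
*Under variance matching, $v_N\sim C_\kappa\sigma_J\sqrt{2\log N}$.*

*(ii) If $\kappa_N\to0$ and $\log(1/\kappa_N)/\sqrt{2L\log N}\to\vartheta\in[0,1)$, then*
$$v_N\sim\frac{\beta+\lambda_Y}{\kappa_N}\,\sigma_J\sqrt{2(1-\vartheta^2)\log N}.$$

*(iii) If $0\le\kappa_N\le e^{-\sqrt{2L\log N}}$, then*
$$v_N\sim\frac{\beta+\lambda_Y}{\beta+\eta_2+\lambda_Y}\,w_N.$$
*The upper bound in (iii) holds for every sequence $\kappa_N$.*

**Mechanism.** The following heuristic explains the two scales and is not used in the proof. Suppose that $\kappa=0$ and the front moves at a large speed $w$. A typical explorer lags by order $w$, and each jump multiplies its lag by $c$. To reach the front it needs about $L^{-1}\log w$ jumps, with the $j$-th most recent one made within time $c^{-j}/w$. This has probability about $\exp(-\log^2w/(2L))$. The front can be sustained while that probability exceeds $1/N$.

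If $\kappa>0$, the jump target trails the leader by $\kappa(m-Y)$. Gaussian noise can make up only a distance of order $\sqrt{\log N}$. The leader therefore stays within order $\sqrt{\log N}/\kappa$ of the hunter and has to wait for it.

*Proof.* Put $n=\sqrt{2\log N/L}$. Then $\log N=Ln^2/2$ and $w_N=\lambda_J\sigma_J\sqrt{ec/n}\,e^{Ln}$. In each part we use a fixed $\rho>1$ for the upper bound and a fixed $\rho\in(0,1)$ for the lower bound, and let $\rho\to1$ at the end. All parameters $w,u$ below are $N^{o(1)}$ or smaller, so the restriction $w,u\le N$ holds for large $N$.

*Part (iii).* Take $w=\rho w_N$, $\theta=\sqrt n/\sigma_J$ and $q=\theta w$. Then $\log(q/(\lambda_J\sqrt c))=Ln+\frac12+\log\rho$, and (4.4) gives
$$\log\psi(q)=-\log N-\frac n2-n\log\rho+O(1).\tag{5.1}$$

For the upper bound, take $h_0=u=0$, which is allowed for every $\kappa$. Since $w'/w=1+o(1/n)$, formula (4.4) gives $\psi(c\theta w')\le Cq\psi(q)$. Also $\theta^2\sigma_J^2/2=n/2$. By (4.9) and (5.1),
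$$N\mathcal R/\theta\le o(1)+Cn\rho^{-n}w=o(w).$$
Proposition 4.2 yields $v_N\le(1+o(1))S(w,0)$, where $S(w,0)=w(\beta+\lambda_Y)/(b+\lambda_Y)$.

For the lower bound, take $h(r)=w(1-e^{-br})/b$ and $u=\kappa_Nw/b=O(n^{-1/2})$. Then $h'+bh=w$ and $S[h]=S(w,0)$. In (4.5) we have $k=n+O(1)$. On the event in (4.5), we have $I=o(1)$, and hence
$$wI+u\le(1+\delta+o(1))\sigma_J\sqrt n,\qquad V\ge(1-o(1))\sigma_J^2.$$
On that event, the conditional probability of $\ell\le0$ given the rings is at least $\exp(-(1+\delta)^2n/2-o(n))$. Combining this with (4.5) and (5.1),
$$N\,\mathbb P(\ell\le0)\ge\exp\Big(n\Big[\log\frac1\rho-2\delta-\frac{\delta^2}2-o(1)\Big]\Big).$$
For small $\delta$ this grows exponentially in $n$, while $\log N=Ln^2/2$. Proposition 4.3 gives $v_N\ge S(w,0)-o(1)$.

*Part (ii).* Put $u=\rho\sigma_J\sqrt{2(1-\vartheta^2)\log N}$ and $h_0=u/\kappa_N$. By (4.4),
$$\psi(q)=N^{-\vartheta^2+o(1)}\quad\text{whenever }q\to\infty\text{ and }\log q=\vartheta Ln+o(n).\tag{5.2}$$

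For the upper bound, take $w=bh_0$ and $\theta=u/\sigma_J^2$. Since $\kappa_N\to0$, we have $w'\sim w$ and $\theta w/\log N\to\infty$. By (4.9) and (5.2),
$$N\mathcal R/\theta\le o(1)+N^{(1-\rho^2)(1-\vartheta^2)+o(1)}\to0.$$
Thus $v_N\le S(bh_0,h_0)+o(1)=(\beta+\lambda_Y)h_0+o(1)$.

For the lower bound, fix $B>1$ and take $h(r)=h_0\min(Br,1)$ and $w=(B+b)h_0$. Applying (4.5) and (5.2) with $q=w\log^2w$ gives $\mathbb P(I\le1/w)\ge N^{-\vartheta^2-o(1)}$. On this event, $\ell\le1+u-G$ and $V\ge(1-o(1))\sigma_J^2$. Hence
$$N\,\mathbb P(\ell\le0)\ge N^{(1-\rho^2)(1-\vartheta^2)-o(1)}.$$
Proposition 4.3 gives $v_N\ge(\beta+\lambda_Y)h_0e^{-\lambda_Y/B}-o(1)$, and $B$ is arbitrary.

*Part (i).* For the upper bound, take $u=\rho\sigma_+\sqrt{2\log N}$, $w=au$, $h_0=u/\kappa$ and $\theta=u/\sigma_+^2$. Then $S(w,h_0)=C_\kappa u$, and (4.8) gives $N\mathcal R/\theta\le N^{1-\rho^2+o(1)}\to0$.

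For the lower bound, fix $B>1$. Let $g$ be the $B$-periodic profile, continuous on $[0,B)$, with
$$g(r)=Br/\kappa\ \text{ on }[0,1/B],\qquad g'=(a-bg)^+\ \text{ on }(1/B,B).$$
By bounded convergence, $S[g]\to C_\kappa$ as $B\to\infty$. Take $h=u_Ng$ with $u_N=\rho\sigma_-\sqrt{2\log N}$. In Proposition 4.3, choose $w$ and $u$ to be sufficiently large fixed multiples of $u_N$.

By linearity, $\hat\ell_t=u_N\chi_t-G_t$, where $\chi$ depends only on ring times and not on $N$. It jumps down at the periodic discontinuities of $g$, and otherwise satisfies
$$\chi'=(g'+bg)(A_t)-a\chi,\qquad\chi\leftarrow c\chi+(1-c)\kappa g(A_t)\ \text{ at the explorer's rings}.$$
Both $\chi$ and $g'+bg$ are bounded above by a constant $M_B$.

Call a time $t$ *near* if $\kappa g(A_t)\le1$, and *far* otherwise. The quantity $(\chi-1)^+$ has three properties:

- Between rings it grows at rate at most $M_B$.
- Between rings it does not grow at far times, since $g'+bg=a$ there.
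- An explorer ring at a near time multiplies it by at most $c$.

Each maximal far interval has length at most $B$ and is immediately preceded by a near interval of length $1/B$.

Fix $\delta\in(0,1/B)$, an integer $j\ge1$, and $t\ge1$. If all of $[t-\delta,t]$ is near, put $t'=t$. Otherwise let $t'$ be the left endpoint of a maximal far interval meeting $[t-\delta,t]$. In both cases $[t'-\delta,t']$ is near, $t-t'\le B+\delta$, and the near times in $(t',t]$ have total length at most $\delta$.

Given $N^Y$, the explorer rings exactly $j$ times in $[t'-\delta,t']$ and never in $(t',t]$ with probability at least
$$p_1=e^{-\lambda_J(B+2)}(\lambda_J\delta)^j/j!.$$
On this event the three properties give $\chi_t\le1+\epsilon$, where $\epsilon=M_B(c^j+2\delta)$. Choose $j$ and $\delta$ so that $\rho(1+\epsilon)<1$. Since $V\ge\sigma_-^2$, we may take
$$P_N=p_1\,\mathbb P\big(\sigma_-\zeta\ge(1+\epsilon)u_N\big)=N^{-\rho^2(1+\epsilon)^2+o(1)}.$$
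Proposition 4.3 gives $v_N\ge u_NS[g]-o(1)$. Letting $N\to\infty$, then $B\to\infty$ and $\rho\uparrow1$, completes the proof. ∎

**Remark 5.1.** The implementation in [Sha26] takes $\eta_2=0$. In that case
$$C_\kappa=\lambda_Y/\kappa+\max(\beta/\kappa,\eta_1)>\eta_1.$$
Under variance matching, a large TSO swarm is therefore faster than additive CBO with the same $\eta_1$ and $\sigma$ (Remark 2.1). For $\eta_1=\lambda_Y=1$ and $\beta=\kappa=1/2$, the ratio of the speeds tends to $3$, whatever the values of $\lambda_J>0$ and $\phi$. With $\kappa=0$ instead, the ratio grows faster than every power of $\log N$.

## 6 Concluding Remarks

Far from the minimizer, a finite TSO swarm performs normalized steepest descent at a speed $v_N$ determined by the algorithm alone. The asymptotics of $v_N$ show that the explorers' partial jumps can accelerate a large swarm well beyond order $\sqrt{\log N}$, and that a fixed share of the hunter in the jump target prevents this. Among all choices of that share, $\kappa=0$ is asymptotically the fastest.

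These results concern the continuous-time system, with $R\to\infty$ taken before $N\to\infty$. They measure model time rather than the number of objective evaluations. The cost of escaping traps near the minimizer is contained in the $o(R)$ term and is not quantified. We make no claim for the fixed-step scheme of [Sha26], which does not update the weighted average between closely spaced jumps.

Two cases remain open: the exact constant in Theorem 5.1(i) without variance matching, and the critical window between regimes (ii) and (iii).
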